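# Learning a Hidden Uniform Hypergraph Within O(r log r) Queries per Edge of the Information Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the number of edge-detecting queries needed to learn an $r$-uniform hypergraph with $n$ vertices and $m$ edges, where $r$ may grow with $n$. Angluin and Chen showed that $O(2^{4r}m\cdot poly(r,\log n))$ queries suffice. We give a Las Vegas algorithm that makes $m\log_2(N/m)+O(mr\log r)$ queries in expectation. Here $N=\binom nr$, or more generally $N$ is the size of any family of $r$-sets known to include the edges. The first term is at most the information-theoretic lower bound, and the second does not depend on $n$. In particular, for $N=\binom nr$ the algorithm is optimal up to a factor $1+o(1)$ whenever $r=n^{o(1)}$ and $m\le N^{1-\Omega(1)}$. We show that an overhead of $\Omega(r)$ queries per edge is unavoidable in general, so ours is optimal up to a factor $O(\log r)$. We also give a deterministic algorithm with an overhead of $O(r^3)$ queries per edge.

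**Keywords:** query learning, hypergraph, group testing, independent covering family, sampling

## 1. Introduction

A hypergraph $H=(V,E)$ is $r$-uniform if each of its edges is an $r$-element subset of $V$. We consider a learner who knows $V$ and $r$ and must determine $E$ from *edge-detecting* queries

$$Q_H(S):\ \textit{is some edge of } H \textit{ a subset of } S\textit{?}$$

for sets $S\subseteq V$. In the usual interpretation, the vertices are chemicals, the edges are the groups that react, and a query is one experiment. Let $n=|V|$ and $m=|E|$. If the edges are known to lie in a family of $N$ candidates, for example all $\binom nr$ sets of size $r$, then counting shows that $\log_2\binom Nm\ge m\log_2(N/m)$ queries are required. We ask how many more are needed.

Angluin and Chen (2006) prove that $O(2^{4r}m\cdot poly(r,\log n,\log\frac1\delta))$ queries suffice with probability $1-\delta$. Meeks (2019), in the language of witness enumeration, gives the expected bound $e^{r+o(r)}m\log^2n$. Chang et al. (2018) use $mr\log n+(6e)^rm^{(r+1)/2}$ queries. All of these bounds are exponential in $r$. Without uniformity an exponential dependence is necessary (Angluin and Chen, 2006; Abasi et al., 2014). Balkanski et al. (2022) avoid it for hypermatchings and for nearly uniform hypergraphs of bounded degree. Ezra et al. (2026) avoid it for the task of finding one edge of minimum weight.

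A second line of work aims at the exact leading term. Triesch (1996) finds a single hidden edge with $\log_2N+O(r)$ queries. For graphs, Johann (2002) obtains $m\log_2(N/m)+O(m)$ queries, as conjectured by Du and Hwang. Chen and Hwang (2007) and Emonts (2013) study the corresponding problem for hypergraphs, the latter with special attention to $r=3$. D'yachkov et al. (2016) obtain the optimal leading constant when $m$ and $r$ are both fixed.

In this paper we obtain the exact leading term together with a nearly optimal dependence on $r$. Our main result (Theorem 14) is an algorithm that does not know $m$, never errs, and makes

$$m\log_2\frac Nm+O(mr\log r)$$

queries in expectation. The hidden constant is absolute, and no relation among $n$, $m$ and $r$ is assumed. The bound is never more than $O(mr\log n)$. It matches the counting bound up to a constant factor when $N/m\ge r^{\Omega(r)}$, and up to a factor $1+o(1)$ when $N/m\ge r^{\omega(r)}$.

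We also show that the second term cannot be made $o(mr)$. Reducing it to $O(mr)$ would improve the bounds of Pikhurko (2025) on Turán densities. If randomization is not allowed, we can still achieve $m\log_2(N/m)+O(mr^3)$. We count only queries: our algorithms are fully adaptive, and we claim neither polynomial running time nor the small number of rounds achieved by Angluin and Chen.

Angluin and Chen base their algorithm on *independent covering families*, which are families of edge-free sets that cover every non-edge. They construct such families of size $O(r2^{2r}m\log n)$ by sampling around subsets of known edges. We also sample around known edges, and our algorithm yields families of size $O(mr\log r)$. The dependence on $n$ disappears because our samples are unions of only $poly(r)$ blocks of a random hierarchy of partitions. Repeated random splitting of the vertex set is also used by Meeks (2019), whose bound pays for every edge at every level. We show that an edge contributes only constant expected weight to all the levels together.

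Section 3 reduces the problem to bounding the number of negative answers. Section 4 constructs a fractional independent covering family, and Section 5 uses it to prove the main theorem. Section 6 contains the lower bound, and Section 7 the deterministic algorithm.

## 2. Preliminaries

Throughout, $H=(V,E)$ is $r$-uniform with $r\ge2$ and $m\ge1$. The learner is given a family of $N$ $r$-sets, the *candidates*, which includes $E$. A *non-edge* is an $r$-set that is not in $E$.

We write $K$ for the list of edges found so far, in order of discovery, and call them *known*. A set is *$K$-independent* if it contains no member of $K$. A *$p$-random* subset contains each element independently with probability $p$. We write $\log$ for $\log_2$. All constants hidden by $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

## 3. Find One Edge

Our algorithms access $H$ only through the following operation.

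**Definition 1** *A* call *on a $K$-independent set $S$ either returns an edge contained in $S$, which is appended to $K$, or reports that there is none. In the latter case the call is* negative.

At most $m$ calls are positive. We show that together they cost little more than the counting bound. The first lemma is a variant of the result of Triesch (1996).

**Lemma 2** *Suppose $S$ contains an edge, and we are given a family $Z$ of $r$-subsets of $S$ that includes every edge in $S$. Then an edge in $S$ can be found with at most $\log|Z|+2r$ queries.*

**Proof** Order $V$, and order the $r$-sets colexicographically: of two sets, the later one contains the largest element of their symmetric difference. Let $v_1<\dots<v_r$ be the vertices of the first edge in $S$. We find them from last to first.

Suppose $v_{j+1},\dots,v_r$ have been found, and let $y$ be smaller than all of them. The set $\{u\in S:u\le y\}\cup\{v_{j+1},\dots,v_r\}$ contains an edge if and only if $y\ge v_j$, because for $y<v_j$ all its $r$-subsets precede the first edge. So one query compares $v_j$ with $y$.

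Given positive weights $p_y$ with sum 1 on an ordered set, there is a comparison strategy that identifies each $y$ in at most $\log(1/p_y)+2$ comparisons (Gilbert and Moore, 1959). Let $Z_j$ consist of the members of $Z$ whose $r-j$ largest vertices are $v_{j+1},\dots,v_r$. Weight $y$ by the fraction of $Z_j$ whose $j$th smallest vertex is $y$. Then finding $v_j$ costs at most $\log(|Z_j|/|Z_{j-1}|)+2$ queries, and the sum over $j$ telescopes. ■

**Lemma 3** *Any adaptive sequence of calls, $b$ of which are negative, can be answered deterministically with $b+m\log(N/m)+O(mr)$ queries.*

**Proof** A candidate is *open* if it lies in no query that has been answered 0. Edges are always open. To answer a call on $S$, let $j=|K|+1$ and repeat the following step. If $S$ contains at most $N/j$ open candidates, query $S$, and report a negative call if the answer is 0. Otherwise query a minimal subset $S'\subseteq S$ that contains more than $N/j$ open candidates. As soon as a query is answered 1, apply Lemma 2 to the open candidates in the queried set and return the edge found.

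Each set $S'$ that is answered 0 closes more than $N/(m+1)$ candidates, so there are at most $m$ such sets in all.

A set that is answered 1 contains at most $(r+1)N/j$ open candidates. This is clear for $S$. It is also clear if $|S'|=r$, since $j\le m\le N$. If $|S'|=s>r$ and $S'$ contains $a$ open candidates, then summing over the sets $S'\setminus\{v\}$ gives $(s-r)a\le sN/j$ by minimality, and the claim follows.

The number of queries is therefore at most

$$b+m+\sum_{j=1}^m\Big(1+2r+\log\frac{(r+1)N}j\Big),$$

and $m!\ge(m/3)^m$ gives the result. ■

## 4. A Fractional Independent Covering Family

In this section $K$ is any ordered subset of $E$ with $|K|\ge2$. Let

$$k=21r^5,\qquad \rho=\frac1{20rk},\qquad q_i=k^{1-i}\quad(i\ge1).$$

### 4.1 Blocks And Cells

Give each vertex an independent, uniformly random infinite string over $\{1,\dots,k\}$. Each of the $k^i$ words of length $i$ indexes a *block of level $i$*, which consists of the vertices whose strings begin with that word. Blocks may be empty. Each block is the *parent* of $k$ blocks of the next level. We say that a set of blocks contains an edge if its union does.

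The *cell* $\hat z$ of an $r$-set $z$ at level $i$ is the set of blocks of level $i$ that meet $z$. Its parent is the cell of $z$ at level $i-1$. We call $z$ *rainbow* at level $i$ if $|\hat z|=r$. Until Section 4.3 the strings are fixed and arbitrary.

**Definition 4** *All cells of level 1 are* crowded. *For $i\ge2$, let $R$ be a $(q_i/2)$-random set of blocks of level $i$. A cell $c$ of level $i$ is* crowded *if it contains two known edges, or if with probability at least $3/4$ the set $c\cup R$ contains a known edge that is not contained in $c$. Other cells are* roomy.

A crowded cell remains crowded when $K$ grows.

**Lemma 5** *If $c$ is a crowded cell of level $i$ and $R$ is a $q_i$-random set of blocks of level $i$, then $c\cup R$ contains two known edges with probability at least $1/2$.*

**Proof** This is clear if $i=1$ or if $c$ contains two known edges. Otherwise split $R$ at random into two disjoint $(q_i/2)$-random sets $R_1$ and $R_2$. With probability at least $1/2$, each of $c\cup R_1$ and $c\cup R_2$ contains a known edge not contained in $c$. These edges differ, since the two sets intersect in $c$. ■

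### 4.2 Covering A Roomy Cell

Fix a level $i\ge2$ and put $q=q_{i-1}$. We call the blocks of level $i-1$ *coarse* and those of level $i$ *fine*.

**Definition 6** *A* sample *$\sigma$ of level $i$ consists of the following random choices.*

1. *A $q$-random set $W$ of coarse blocks.*
2. *Independent uniform labels in $(0,1]$ for the fine blocks. Let $W_t$ be the set of fine blocks whose parent is in $W$ and whose label is at most $t$. Let $U=W_\rho$.*
3. *A set $U'\subseteq U$. Independently for each coarse block that is the parent of $j\ge1$ members of $U$, we keep all $j$ with probability $q^{j-1}$ and otherwise discard all $j$.*

*The measure $\mu=\mu_i$ on samples is $(q\rho)^{-r}$ times their probability distribution.*

Samples refer to blocks by their indices, so $\mu$ does not depend on the strings.

**Definition 7** *A sample $\sigma$ is* active *if $|W|\le20k$, $W$ contains two known edges, and $U$ contains a known edge. In that case $e(\sigma)$ is the first known edge in $U$. A* probe *is a pair $\omega=(\sigma,x)$, where $\sigma$ is active and $x$ is a fine block that meets $e(\sigma)$. Its set $S_K(\omega)$ is the largest $K$-independent member of the chain $W_t\setminus\{x\}$, $0\le t\le1$. The measure $\nu$ on probes is the product of $\mu$ and counting measure.*

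For an edge $e$ and a cell $c$ of level $i$, let $d(e,c)=r-|\hat e\cap c|$. If $c\subseteq S_K(\sigma,x)$, then $x\notin c$, and so $d(e(\sigma),c)\ge1$.

**Lemma 8** *Let $c$ be a roomy cell of level $i$ whose parent is crowded. Then at least one of the following holds:*

$$\int_{\{\omega:\ c\subseteq S_K(\omega)\}}\frac{d\nu(\omega)}{d(e(\sigma),c)}\ \ge\ \frac1{10},\tag{1}$$

$$\mu\{\sigma\text{ active}:\ c\subseteq U',\text{ and every known edge in }U'\text{ lies in }c\}\ \ge\ \frac1{10}.\tag{2}$$

**Proof** Suppose the parent of $c$ has $a$ blocks, so that $\Pr[c\subseteq U]=q^a\rho^{|c|}$. Write $\Pr_c$ for probability conditioned on $c\subseteq U$. Under $\Pr_c$, the set $W$ is the union of the parent of $c$ and a $q$-random set, and its expected size is at most $k+r$. Let $G$ be the event that $|W|\le20k$ and $W$ contains two known edges. By Lemma 5 and Markov's inequality, $\Pr_c[G]\ge2/5$.

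*Case 1: $\Pr_c[G\text{ and }U\text{ is }K\text{-independent}]\ge1/10$.* We prove (1). Fix a set $W$ that satisfies $G$ and includes the parent of $c$. Let $R_t$ be a $t$-random subset of $W_1$, and let $h(t)$ be the probability that $c\cup R_t$ contains a known edge. Then $h(1)=1$.

Consider pairs $(e,x)$, where $e$ is a known edge in $W$ and $x\in\hat e\setminus c$. Let $g_{e,x}(t)$ be the probability that $e$ is the first known edge in $c\cup\hat e\cup R_t$ and that removing $x$ makes this set $K$-independent. The function $g_{e,x}$ is non-increasing.

By the Margulis–Russo formula, $h'(t)$ is the sum, over blocks $x\notin c$, of the probability that the presence of $x$ decides whether $c\cup R_t$ contains a known edge. When such a block is present, it meets every known edge in the set. Splitting according to the first of these edges gives

$$1-h(\rho)=\sum_{e,x}\int_\rho^1t^{|\hat e\setminus c|-1}g_{e,x}(t)\,dt.\tag{3}$$

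Fix $(e,x)$ and put $d=d(e,c)$. Let $A_{e,x}$ be the event that $\sigma$ is active, $e(\sigma)=e$ and $c\subseteq S_K(\sigma,x)$. Given only $W$, all labels on $\hat e$ are at most $\rho$ with probability $\rho^{|\hat e|}$. Condition on this and on the labels on $c\setminus\hat e$. Let $\tau$ be the maximum of $\rho$ and the latter labels. Then $W_\tau$ is distributed as $c\cup\hat e\cup R_\tau$. Since $\hat e\subseteq U\subseteq W_\tau$, the event $A_{e,x}$ has conditional probability at least $g_{e,x}(\tau)$.

We have $|c\setminus\hat e|\le d$, and the maximum of $d$ labels has density $d\,t^{d-1}$. As $g_{e,x}$ is non-increasing,

$$\Pr[A_{e,x}\mid W]\ge\rho^{|\hat e|}\,d\int_\rho^1t^{d-1}g_{e,x}(t)\,dt.$$

Moreover $|\hat e\setminus c|=d-(r-|\hat e|)$, so $t^{|\hat e\setminus c|-1}\le\rho^{|\hat e|-r}t^{d-1}$ for $t\ge\rho$. Hence (3) yields

$$1-h(\rho)\le\rho^{-r}\sum_{e,x}\frac{\Pr[A_{e,x}\mid W]}{d(e,c)}.$$

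The left side equals $\Pr_c[U\text{ is }K\text{-independent}\mid W]$. Multiplying by $\Pr_c[W]\le q^{-r}\Pr[W]$ and summing over $W$ gives (1).

*Case 2: otherwise.* Now $\Pr_c[\sigma\text{ is active}]\ge3/10$, and we prove (2). Let $A$ be the event that no block of $U\setminus c$ shares a parent with a block of $c$. Then $\Pr_c[A]\ge1-rk\rho=19/20$.

Let $U''$ consist of the blocks of $U'$ that share no parent with a block of $c$. Within a coarse block outside the parent of $c$, the set $U''$ equals a given nonempty set $X$ with probability

$$q\rho^{|X|}(1-\rho)^{k-|X|}q^{|X|-1}\le(q\rho)^{|X|}(1-q\rho)^{k-|X|}.$$

So $U''$ can be coupled to lie inside a $q\rho$-random set $R$ of fine blocks.

Let $p$ be the probability that every known edge in $c\cup R$ lies in $c$. The union of 20 independent copies of $R$ has density at most $20q\rho=q_i/r\le q_i/2$. Since $c$ is roomy, $p^{20}\ge1/4$, and so $p\ge0.93$.

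Therefore, with $\Pr_c$-probability at least $0.3-0.05-0.07>1/10$, the sample is active, $A$ holds, and every known edge in $c\cup U''$ lies in $c$. Given all this, the blocks of $c$ are kept with probability $q^{|c|-a}$, and then $U'=c\cup U''$. So the measure in (2) is at least

$$(q\rho)^{-r}\cdot q^a\rho^{|c|}\cdot\frac1{10}\cdot q^{|c|-a}\ge\frac1{10}.\qquad■$$

### 4.3 The Total Weight

We now bound the weight of the active samples, simultaneously for all choices of $K$. Let $m(U)$ be the number of edges of $H$ in $U$.

Let $\Sigma_i$ be the set of samples of level $i$ such that $|W|\le20k$, $W$ contains two edges of $H$, and $m(U)\ge1$. It includes every active sample. Let $\Sigma_i^*\subseteq\Sigma_i$ consist of the samples for which $m(U)>r$ or some edge of $H$ in $U$ is not rainbow at level $i$.

**Lemma 9** *With expectations taken over the strings,*

$$\mathbb E\sum_{i\ge2}\mu_i(\Sigma_i)\le18m\qquad\text{and}\qquad\mathbb E\sum_{i\ge2}\mu_i(\Sigma_i^*)\le\frac{45m}r.$$

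**Proof** Fix an edge $e$. We first estimate $w_{e,i}=\mu_i\{\sigma:\hat e\subseteq U\}$, which depends only on the strings of the vertices of $e$. Reveal these strings one at a time. Then $w_{e,i}$ is a product of $r$ factors. The factor of a vertex is $1/(q\rho)$ if its fine block has already appeared, $1/q$ if only its coarse block has, and 1 otherwise. The conditional expectation of each factor is at most

$$1+\frac{rk^{1-i}}q+\frac{rk^{-i}}{q\rho}=1+\frac rk+\frac{20r^2}k\le1+r^{-3}.$$

Let $I_{e,i}$ be the indicator that $e$ is not rainbow at level $i$. Since $w_{e,i}\ge1$,

$$\mathbb E\,w_{e,i}\le1+\frac2{r^2}\le2,\qquad\mathbb E[w_{e,i}I_{e,i}]\le\mathbb E[w_{e,i}-1]+\frac{r^2}{k^2}\le\frac3{r^2}.\tag{4}$$

Next give the vertices outside $e$ independent uniform values in $[0,1]$. For an integer $j$, let $T_j$ be the number of edges $f\ne e$ such that all values on $f\setminus e$ are at most $k^{-j}$. For $s\in\{1,r\}$ put

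$$\beta_{e,i}(s)=\mathbb E\,\frac{\mathbf 1[T_{i-3}\ge1]}{\max(s,T_i)}.$$

We claim that

$$\sum_{i\ge2}\beta_{e,i}(s)\le\frac9s.\tag{5}$$

The sequence $T_j$ is non-increasing. Thus at most three indices have $T_{i-3}\ge1$ and $T_i=0$, and they contribute at most $3/s$.

Every edge $f\neq e$ has a vertex outside $e$. So, given which values are at most $k^{-j}$ for each $j\le i$, the expectation of $T_{i+1}$ is at most $T_i/k$. If $T_i\ge1$, it follows that $T_{i+1}<2T_i/k$ with probability at least $1/2$. The sequence therefore spends at most two steps in expectation in each of the ranges $[1,s]$, $(s,2s]$, $(2s,4s]$, and so on. These steps contribute at most $6/s$, which proves (5).

Now fix the strings of $e$ and a sample with $\hat e\subseteq U$ and $|W|\le20k$. The other vertices are placed independently. Each falls in $U$ with probability at least $k^{-i}$, and in $W$ with probability at most $20k^{2-i}\le k^{3-i}$. Couple these nested events with the values above. Then $m(U)\ge T_i$, and $\sigma\in\Sigma_i$ implies $T_{i-3}\ge1$. Hence, over the remaining strings,

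$$\mathbb E\,\frac{\mathbf 1[\sigma\in\Sigma_i]}{\max(s,m(U))}\le\beta_{e,i}(s).\tag{6}$$

Finally, with sums taken over the edges $e$ of $H$ in $U$,

$$\mathbf 1[\sigma\in\Sigma_i]=\sum_e\frac{\mathbf 1[\sigma\in\Sigma_i]}{m(U)},\qquad\mathbf 1[\sigma\in\Sigma_i^*]\le\sum_e\mathbf 1[\sigma\in\Sigma_i]\Big(\frac1{\max(r,m(U))}+\frac{rI_{e,i}}{m(U)}\Big).$$

Integrate with respect to $\mu_i$, apply (6) and (4), and sum over $i$ using (5). Each edge contributes at most $2\cdot9$ to the first sum in the lemma, and at most $2\cdot9/r+r\cdot(3/r^2)\cdot9=45/r$ to the second. ■

## 5. A Nearly Optimal Algorithm

### 5.1 Overview Of The Algorithm

The algorithm has one stage for each level. In a stage it disposes of the roomy cells and leaves the crowded ones to be refined.

Most cells are covered by drawing probes at random. Only $r^{O(d)}$ cells inside a sample are at distance $d$ from its edge. Inequality (1) says, roughly, that a cell covered from distance $d$ is covered with weight $\Omega(d)$. So drawing $O(\log r)$ probes per unit of weight suffices at all distances at once.

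The remaining cells are covered greedily. The analysis must allow for the fact that $K$, and with it the fractional cover, changes during a stage.

### 5.2 The Algorithm

Let $P=21rk^2$ and $M=80\ln P$, so that $M=O(\log r)$.

The subroutine CLEAR($S$) applies to a set $S$ that contains at most one known edge. If $S$ contains none, it makes a call on $S$, and we say that $S$ has *cost* 1. If $S$ contains the known edge $e$, it makes calls on $S\setminus\{v\}$ for $v\in e$, stopping at the first positive one, and $S$ has cost $r$. CLEAR *succeeds* if all its calls are negative.

A set is *settled* once a call on it has been negative or CLEAR has succeeded on it. Every edge inside a settled set is known. An $r$-set is *pending* if it lies in no settled set. In stage $i$, the *pool* is the current set of roomy cells of level $i$ that are cells of pending $r$-sets.

**Algorithm 1** Learning an $r$-uniform hypergraph

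```
 1: while |K| < 2, run CLEAR(V); if it succeeds, output K and halt.
 2: Draw the strings of the vertices.
 3: for i = 2, 3, ..., as long as some r-set is pending, do
 4:    while the pool is nonempty do
 5:       Let B be the set of current probes of level i not yet handled.
 6:       if B is nonempty then                              (BATCH)
 7:          Draw probes from B by a Poisson process of rate ν, for
             time M. For each probe ω drawn, make calls on S_K(ω),
             recomputed as K grows, until a call is negative.
 8:          Declare all probes in B handled.
 9:       else                                               (GREEDY STEP)
10:          Among the sets S with at most one known edge, choose one
             maximizing (number of pool cells in S)/(cost of S).
11:          Run CLEAR(S).
12: Output K.
```

As $K$ grows, an active sample stays active. Its edge $e(\sigma)$ does not change, because new edges are appended to $K$. So a probe remains a probe, and its set $S_K(\omega)$ can only shrink.

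Let $S_E(\omega)$ be the largest member of the chain of $\omega$ that contains no edge of $H$. The last call for $\omega$ in line 7 is on $S_E(\omega)$.

### 5.3 Analysis

**Lemma 10** *During a stage the pool only shrinks, and every pool cell has a crowded parent. With probability 1, Algorithm 1 halts and outputs $E$.*

**Proof** Crowded cells stay crowded and settled sets stay settled, so the pool only shrinks. When a stage ends, the cell of every pending set is crowded. Together with the convention for level 1, this gives the statement about parents.

A pool cell is itself a possible choice in line 10. So every greedy step finds an edge or removes a cell from the pool. A batch that finds no edge leaves no probe unhandled. Hence every stage ends.

Almost surely the strings are distinct. Then, for large $i$, every block has at most one vertex and $nq_i<1$. At such a level all cells are roomy, so nothing is pending after that stage. When nothing is pending, every edge lies in a settled set and is known. ■

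Call a probe *stale* if $S_K(\omega)\ne S_E(\omega)$ at the end of the batch in which it is handled. Let $D_i$ be the set of stale probes of level $i$.

**Lemma 11** *The batches make at most $18Mmr$ negative calls in expectation. Moreover, $\mathbb E\sum_i\nu(D_i)\le m/M$.*

**Proof** A batch on $B$ draws $M\nu(B)$ probes in expectation, and each causes one negative call. The sets $B$ of stage $i$ are disjoint and have total measure at most $r\mu_i(\Sigma_i)$. So the first claim follows from Lemma 9.

Whenever a probe with $S_K(\omega)\ne S_E(\omega)$ is drawn, a new edge is found. The set of such probes in $B$ shrinks during the batch, and its final value is the set of stale probes in $B$. So the expected number of edges found in the batch is at least $M$ times the expected measure of its stale probes. At most $m$ edges are found in all. ■

To account for the greedy steps we use the prices of Chvátal (1979). When a greedy step succeeds on $S$, divide the cost of $S$ equally among the pool cells in $S$. The share of a cell is its *price*. Let $L=1+r\ln(21k^2)=O(r\log r)$.

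**Lemma 12** *Fix a sample of level $i$ with $|W|\le20k$. Let $\mathcal T$ be a set of cells inside $W_1$ that receive prices in stage $i$. Suppose that, at each step that prices a member of $\mathcal T$, some set of cost at most $\kappa$ contains all members of $\mathcal T$ not priced earlier. Then the prices of $\mathcal T$ sum to at most $\kappa L$.*

**Proof** If $j$ members are unpriced before a step, then all of them are in the pool, by Lemma 10. The greedy choice makes every price assigned in that step at most $\kappa/j$. So the sum is at most $\kappa\sum_{j=1}^{|\mathcal T|}1/j$. Since $|W_1|\le20k^2$, we have $|\mathcal T|\le(21k^2)^r$. ■

**Lemma 13** *The expected sum of all prices is $O(mr\log r)$.*

**Proof** Consider a cell $c$ at the moment it is priced in stage $i$. All current probes have been handled, and Lemma 8 applies to $c$ with the current $K$. Call a probe *bad* if it is stale or its sample is in $\Sigma_i^*$, and *good* otherwise. Since $c$ contains at most one known edge, it is of at least one of the following five types.

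*Type 1: $c$ contains a known edge $e$ that is rainbow.* Then $c=\hat e$. Its price is at most $r$, since $c$ itself could have been chosen. Afterwards $c$ lies in a settled set, so no later cell of $e$ enters a pool. These prices sum to at most $mr$ over all stages.

*Type 2: (2) holds and $c$ contains no known edge.* For $\sigma\in\Sigma_i$, let $\mathcal T_\sigma$ be the set of cells inside $U'$ that are priced while $U'$ is $K$-independent. Lemma 12 applies to $\mathcal T_\sigma$ with $\kappa=1$. By (2), the cell $c$ belongs to $\mathcal T_\sigma$ for a set of samples of measure at least $1/10$. Integrating over $\sigma$ shows that these prices sum to at most $10L\mu_i(\Sigma_i)$.

*Type 3: (2) holds and $c$ contains a known edge that is not rainbow.* The samples in (2) now belong to $\Sigma_i^*$. Argue as for type 2, with $\kappa=r$, using the cells inside $U'$ that are priced while $U'$ contains exactly one known edge. These prices sum to at most $10rL\mu_i(\Sigma_i^*)$.

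*Type 4: the bad probes contribute at least $1/20$ to the integral in (1).* For a probe $\omega$, let $\mathcal T_\omega$ be the set of cells that are priced at a time when $\omega$ is a probe and they lie in $S_K(\omega)$. Because $S_K(\omega)$ only shrinks, Lemma 12 applies with $\kappa=1$. The cell $c$ belongs to $\mathcal T_\omega$ for a set of bad probes of measure at least $1/20$. So these prices sum to at most $20L\big(r\mu_i(\Sigma_i^*)+\nu(D_i)\big)$.

*Type 5: the good probes contribute at least $1/20$ to the integral in (1).* Such a cell is $K$-independent, so its price is at most 1. We bound the expected number of these cells, conditioned on the strings.

For any cell $c$ of level $i$, let $X(c)$ be the measure of the probes $\omega$ handled so far in this stage for which $c\subseteq S_E(\omega)$. Say that $c$ is *missed* as long as no such probe has been drawn. The increase in $X(c)$ caused by a batch is determined when the batch starts. If this increase is $y$, the batch misses $c$ with probability $\exp(-My)$. Thus $\mathbf 1[c\text{ is missed}]\exp(MX(c))$, observed between batches, is a nonnegative martingale that starts at 1.

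Let $F(c,y)$ be the event that, at the end of some batch, $c$ is missed and $X(c)\ge y$. By the maximal inequality,

$$\Pr[F(c,y)]\le\exp(-My).$$

Let $c$ be of type 5. When it is priced it is missed, since otherwise it would lie in a settled set. At that time every good probe satisfies $S_K(\omega)=S_E(\omega)$. So the good probes with $d(e(\sigma),c)>40X(c)$ contribute at most $1/40$ to (1). Consequently, the good probes with $c\subseteq W_1$ and $1\le d(e(\sigma),c)\le40X(c)$ have measure at least $1/40$. For each of them, the event $F(c,d(e(\sigma),c)/40)$ has occurred.

A sample has at most $r$ probes. Hence the number of cells of type 5 is at most

$$40r\int_{\Sigma_i\setminus\Sigma_i^*}\ \sum_{e\in E:\ \hat e\subseteq U}\ \ \sum_{c\subseteq W_1:\ d(e,c)\ge1}\mathbf 1\big[F(c,d(e,c)/40)\big]\,d\mu_i.$$

The domains of this integral and of these sums depend only on $H$ and the strings. The first sum has at most $r$ terms. A cell with $d(e,c)=d$ consists of $r-d$ blocks of $\hat e$ and at most $d$ other blocks of $W_1$, so there are at most $r^d(21k^2)^d=P^d$ such cells. The expectation is therefore at most

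$$40r^2\mu_i(\Sigma_i)\sum_{d\ge1}P^d\exp(-Md/40)=40r^2\mu_i(\Sigma_i)\sum_{d\ge1}P^{-d}\le\mu_i(\Sigma_i).$$

Sum the five bounds over the stages and apply Lemmas 9 and 11. The expected total is $O(mr+mL)=O(mr\log r)$. ■

Line 1 makes $O(r)$ negative calls. A greedy step that fails finds an edge, so such steps make at most $mr$ negative calls in all. The number of calls in successful greedy steps is the sum of the prices. By Lemmas 11 and 13, Algorithm 1 therefore makes $O(mr\log r)$ negative calls in expectation, whichever edges the positive calls return. With Lemma 3 we obtain our main theorem.

**Theorem 14** *Let $H$ be an $r$-uniform hypergraph whose $m$ edges belong to a given family of $N\le\binom nr$ candidates. Without knowing $m$, Algorithm 1 learns $H$ with probability 1, using an expected number of edge-detecting queries that is at most*

$$m\log_2\frac Nm+O(mr\log r).$$

**Corollary 15** *For $0<\delta\le1/2$, the hypergraph can be learned with probability at least $1-\delta$ using $m\log(N/m)+O(mr\log r\log\frac1\delta)$ queries.*

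**Proof** For $b=1,2,4,\dots$, run $\lceil\log\frac1\delta\rceil$ fresh copies of Algorithm 1 in turn, allowing each $b$ negative calls, until one finishes. A call on a set that contains an edge found by an earlier copy is answered without queries. Lemma 3 applies to the sequence of all other calls. Once $b$ is at least twice our bound on the expected number of negative calls, each copy finishes with probability at least $1/2$, whatever happened before. ■

**Corollary 16** *Every $r$-uniform hypergraph with $m\ge1$ edges has an independent covering family of size $O(mr\log r)$.*

**Proof** Take the negative calls of a run that makes at most the expected number of them. Every non-edge lies in a settled set $S$. If $S$ contains an edge $e$, then the non-edge lies in $S\setminus\{v\}$ for some $v\in e$. ■

## 6. Lower Bounds

Let $T(n,s,l)$ be the least number of $l$-subsets of an $n$-set such that every $s$-subset contains one of them. Double counting gives $T(n,r+1,r)\ge\binom nr/(r+1)$. We use the following result of Pikhurko (2025).

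**Theorem 17 (Pikhurko)** *For all $n>r\ge1$, $T(n,r+1,r)\le\frac{6.239}{r+1}\binom nr$.*

It implies that the second term in Theorem 14 cannot be replaced by $o(mr)$.

**Theorem 18** *Let $n>r\ge20$ and $N=\binom nr$. There is an $m$ with $\log\binom Nm=O(m\log r)$ such that learning $r$-uniform hypergraphs with $n$ vertices and $m$ edges requires $\Omega(mr)$ expected queries. This holds even if the learner knows $m$ and may err with probability $1/3$.*

**Proof** Let $H_0$ have $m_0=T(n,r+1,r)$ edges, with at least one in every $(r+1)$-set, and let $m=m_0+1$. Then $m=\Theta(N/r)$ and $N-m_0\ge0.7N$.

Form the target by adding a uniformly random non-edge $z$ to $H_0$. The only query on which the target differs from $H_0$ is $z$ itself. So a deterministic learner that makes at most $b$ queries is correct for at most $b+1$ choices of $z$.

A randomized learner, stopped after six times its expected number of queries, is still correct with probability at least $1/2$. Its expected number of queries is therefore $\Omega(N)=\Omega(mr)$. ■

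Removing the remaining factor $\log r$ would have a consequence in extremal combinatorics. Let $t(s,l)=\lim_{n\to\infty}T(n,s,l)/\binom nl$. For fixed $R$ and large $l$, Pikhurko (2025) bounds $t(l+R,l)\binom{l+R}R$ by a quantity that grows as $R\ln R$.

**Proposition 19** *Suppose that Theorem 14 holds, for some algorithm, with $Cmr$ in place of $O(mr\log r)$, where $C$ is a constant. Then $t(l+R,l)\binom{l+R}R\le C(R+1)$ for all $l\ge2$ and $R\ge1$.*

**Proof** Put $s=l+R$ and let $n\to\infty$. By Rödl (1985), there is a family $\mathcal F$ of $m=(1+o(1))\binom n{l-1}/\binom s{l-1}$ sets of size $s$ that covers all $(l-1)$-sets. Let the edges of $H$ be their complements. Then $r=n-s$ and $\log N=o(r)$.

The negative queries of a learner that never errs must cover all non-edges. So $H$ has an independent covering family of size at most $(C+o(1))mn$. The complement of an edge-free set lies in no member of $\mathcal F$, so it has at least $l$ elements.

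Choose an $l$-subset of the complement of each set in the covering family, and an $l$-subset of each member of $\mathcal F$. Every $s$-set contains a chosen set. Hence $t(s,l)\le Cl/\binom s{l-1}=C(R+1)/\binom sl$. ■

## 7. A Deterministic Algorithm

The overhead remains polynomial in $r$ without randomization.

**Theorem 20** *In the setting of Theorem 14, there is a deterministic algorithm that uses $m\log(N/m)+O(mr^3)$ queries.*

### 7.1 The Algorithm

The algorithm runs in phases $h=1,2,4,\dots$, and leaves phase $h$ as soon as $|K|>h$. Phase $h$ uses a set of $r(h+1)$ *names*. Vertices of known edges receive distinct names as they appear, so at least $r$ names are unused.

Let $Z$ be the family of $r$-sets of names that are not known edges and have not been eliminated in this phase. While $Z$ is nonempty, choose a $K$-independent set $I$ of names that contains as many members of $Z$ as possible. We may assume that $I$ includes all unused names. Make a call on the vertices named in $I$ together with all unnamed vertices. If the call is negative, eliminate the members of $Z$ inside $I$. When $Z$ is empty, output $K$.

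The output is correct. Suppose an edge $f$ were still unknown, and give unused names to its unnamed vertices. The names of $f$ then lie in some set $I$ whose call was negative. But that call included every vertex of $f$, a contradiction.

### 7.2 Analysis

In the next two lemmas, $K$ is any multiset of $h\ge1$ subsets of a finite ground set, and $Z$ is a multiset of $K$-independent sets. We assume that no $K$-independent set contains more than $\alpha$ members of $Z$.

Both proofs use induction on the size $g$ of the ground set, in the spirit of the intersection lemma of Boros et al. (2004). To *delete* a vertex $v$, keep only the members of $K$ and $Z$ that avoid $v$. To *contract* $v$, discard the members of $Z$ that avoid $v$, and then remove $v$ from all sets. Both operations preserve the assumptions above. Let $h_v$ be the number of members of $K$ that avoid $v$.

**Lemma 21** *Let $j\in\{0,1\}$ and $s+j\le r$. If the members of $Z$ have size at most $s$ and those of $K$ have size at least $s+j$, then $|Z|\le\alpha(s+1)h^{1-j/r}$.*

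**Proof** The case $s=0$ is clear. If some $h_v=0$, then at most $\alpha$ members of $Z$ avoid $v$. Contract $v$ and apply induction, with $s-1$, to the others.

Otherwise $g>s$. Put $\gamma=1-j/r$. By concavity,

$$\sum_v(h_v/h)^\gamma\le g-\gamma\sum_v(1-h_v/h)\le g-\gamma(s+j)\le g-s.$$

Summing the inductive bounds for the deletions of all the vertices gives $(g-s)|Z|\le\alpha(s+1)\sum_vh_v^\gamma$, and the result follows. ■

**Lemma 22** *Let $\lambda\ge2$ be an integer with $\lambda^r\le h$. If the members of $Z$ are distinct $s$-sets and those of $K$ have sizes between $s$ and $r$, then*

$$|Z|\le h\Big(\frac{(r+s)\alpha}\lambda+\lambda^{4r^2}\Big).$$

**Proof** We may assume $s\ge1$. Let $A=(r+1)\lambda^{r+1}$.

Suppose first that $h\le A$, and let $Y$ be the union of the members of $K$. At most $\binom{rA}r\le(3A)^r\le\lambda^{4r^2}$ members of $Z$ lie inside $Y$. The others meet $Y$ in at most $s-1$ vertices. A $K$-independent subset of $Y$ stays so when all vertices outside $Y$ are added. Hence Lemma 21, with $j=1$, applies to the multiset of these intersections. It bounds their number by $\alpha sh^{1-1/r}\le\alpha rh/\lambda$.

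Suppose next that $h>A$ and some $h_v<\lambda^r$. At most $\alpha(r+1)\lambda^r\le\alpha h/\lambda$ members of $Z$ avoid $v$, by Lemma 21 or, if $h_v=0$, directly. Contract $v$ and apply induction, with $s-1$, to the others.

Otherwise $h_v\ge\lambda^r$ for every $v$, so $g>s$ and the inductive bound applies to every deletion. Sum these bounds and use $\sum_vh_v\le(g-s)h$. ■

We now count the negative calls in phase $h$. We may assume that $K$ is nonempty, and we repeat its members so that there are exactly $h$. Throughout the phase $Z$ only shrinks, and $|Z|\le\binom{r(h+1)}r\le(6h)^r$.

Let $\lambda\ge2$ be a power of two, and suppose that

$$2h\lambda^{4r^2}\le|Z|<2h(2\lambda)^{4r^2}.$$

Then $\lambda^{4r}\le6h$, and so $\lambda^r\le h$. By Lemma 22, a negative call eliminates at least a fraction $\lambda/(4rh)$ of $Z$. Hence $|Z|$ leaves this range after $O(r^3h/\lambda)$ negative calls. The sum over $\lambda$ is $O(r^3h)$.

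Once $|Z|<2h\cdot2^{4r^2}$, Lemma 21 shows that each negative call eliminates at least a fraction $1/((r+1)h)$ of $Z$. So $O(r^3h)$ further negative calls bring $|Z|$ below $2h$, and at most $2h$ more make $Z$ empty.

Only phases with $h<2m$ are run, so there are $O(mr^3)$ negative calls in all. Theorem 20 now follows from Lemma 3.
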